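# Effective Parameter Counts and Scoring Metrics for Pseudo-Independent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring metric for learning belief networks charges a model for its parameters. Xiang, Lee and Cercone counted the parameters of full *pseudo-independent* (PI) models, and the count is now known for every pattern of marginal independence. We show that this count gives the correct Bayesian penalty only at strictly positive distributions, which excludes parity, the basic PI model. In this work, we determine the penalty at every distribution, for priors with density bounded above and below. The result covers full PI models, partial PI models, and PI submodels embedded in the cliques of a decomposable Markov network. We derive it from a scoring metric that approximates the log marginal likelihood with bounded expected error, uniformly over the model. We also show that counting the parameters left free by a pattern of zeros is NP-hard.

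## 1 Introduction

Algorithms that learn a belief network from data often grow a graph one link at a time. Such a search fails on *pseudo-independent* (PI) models, in which a group of variables is dependent as a whole although its subgroups look independent [19]. The parity of several bits is the standard example. A search that adds several links at once can find these models [20]. It then needs a scoring metric that charges each candidate properly for its complexity.

For this purpose, Xiang, Lee and Cercone [18] proved that a full PI model over variables with $D_1,\ldots,D_n$ values has

$$\omega_f=\prod_{i=1}^n(D_i-1)+\sum_{i=1}^n(D_i-1)$$

parameters. They also treated one class of partial PI models, and left general partial and embedded models open. Lee and Xiang [10] went on to atomic partial PI models. Boege, Petrović and Sturmfels [3], building on [6, 9], found the count for any family of independent subsets. Ponce-Carrión and Sullivant [12] parameterized all models defined by marginal independence statements.

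These results attach one number $\omega$ to a model, and the usual penalty for $N$ cases is $(\omega/2)\log N$. This penalty is justified at a fixed, strictly positive distribution. The justification does not reach distributions with zeros, or with probabilities that are small on the scale of the sample.

In this paper, we find the penalty at every distribution $q$ of a full, partial or embedded PI model. It is $(\omega^*(q)/2)\log N$, where

$$\omega^*(q)=\omega+\kappa(q)+2\eta(q).$$

Here $\kappa$ is the rank of an explicit matrix, and $\eta$ is an explicit polynomial in the numbers of values of probability zero (Theorem 12). For positive $q$ both corrections vanish, and the formulas of [18] and [3] are recovered. For parity, the penalty doubles. The formula follows from a finite-sample scoring metric whose error bound is uniform over the model (Theorem 11). It can be evaluated in polynomial time, whereas the literal number of parameters of a PI model with given zeros is NP-hard to compute (Theorem 5).

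## 2 Background

Let $V=\{X_1,\ldots,X_n\}$, where $X_i$ has a finite space of $D_i\ge2$ values. We identify variables with their indices. For a joint probability distribution (JPD) $p$ and $A\subseteq V$, we write $p_A$ for the marginal over $A$ and $x_A$ for a configuration of $A$.

The set $A$ is *marginally independent* if $p_A=\prod_{i\in A}p_i$. It is *collectively dependent* if $p(B\mid A\setminus B)\ne p(B\mid B')$ whenever $\emptyset\ne B\subsetneq A$ and $B'\subsetneq A\setminus B$.

**Definition 1 (Full and partial PI models [18])** *Let $n\ge3$ and let $V$ be collectively dependent. The JPD is a full PI model if all proper subsets of $V$ are marginally independent. It is a partial PI model, for a partition of $V$ into at least two blocks, if all sets meeting each block at most once are marginally independent.*

To embed such models, let $G$ be a chordal graph on $V$. List its cliques $C_1,\ldots,C_m$ in a running intersection order, with separators $Q_j=C_j\cap(C_1\cup\cdots\cup C_{j-1})$. A set is *complete* if it lies in a clique. A JPD *factorizes* over $G$ if

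$$p=\prod_{j=1}^m p_{C_j}\Big/\prod_{j=2}^m p_{Q_j},\qquad 0/0=0. \tag{1}$$

Distributions on the cliques that agree on intersections are the clique marginals of exactly one factorizing JPD [4].

**Definition 2 (PI network)** *Let $\Sigma$ be a family of complete sets that contains all singletons and is closed under taking subsets. The PI network $\mathcal M=\mathcal M(G,\Sigma)$ consists of the JPDs that factorize over $G$ and make every $\sigma\in\Sigma$ marginally independent.*

Full and partial PI models correspond to $m=1$. In general, a PI network may contain any number of PI submodels, which may overlap or be nested. We do not impose collective dependence, because it removes only a set of measure zero (Section 4).

A *cell* is a pair $e=(C,x_C)$ with $C$ a clique, and $p_e=p_C(x_C)$. An *array* is a real vector $y=(y_e)$ whose clique tables have equal totals and equal marginals on intersections. An array has a marginal $y_A$ for each complete $A$. We identify each member of $\mathcal M$ with its array.

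Let $a=(a_1,\ldots,a_n)$, where $a_i$ is a vector with sum one indexed by the values of $X_i$. Define

$$\pi(a)_e=\prod_{i\in C}a_i(x_i),\qquad W=\{\text{arrays }y: y_\sigma=0\text{ for all }\sigma\in\Sigma\}.$$

The members of $\mathcal M$ with one-variable marginals $a$ form the polytope

$$F(a)=\{y\ge0: y-\pi(a)\in W\}.$$

For $m=1$, this decomposition is due to Kirkup [9]. We write $a^p$ for the one-variable marginals of $p$.

For two JPDs, put $H(p,q)^2=\sum_e(\sqrt{p_e}-\sqrt{q_e})^2$. The Kullback–Leibler divergence dominates the squared Hellinger distance and decreases under marginalization. Hence

$$H(p,q)^2\le m\,KL(p\|q). \tag{2}$$

## 3 Why Go Beyond the Parameter Count?

For a single clique, the best previous count for PI networks is the following.

**Theorem 3** [3, Corollary 11] *If $G$ is complete, then $\mathcal M(G,\Sigma)$ has dimension*

$$\sum_{i=1}^n(D_i-1)+\sum_{A\notin\Sigma}\ \prod_{i\in A}(D_i-1).$$

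Dimension enters a scoring metric through Laplace's approximation of the marginal likelihood [7, 16]. At an interior point, $N$ cases locate each parameter to within about $N^{-1/2}$. Each parameter therefore costs $\frac12\log N$.

Now consider three bits distributed uniformly on the configurations of even parity. The full PI model has four parameters:

$$p(x)=a_1(x_1)a_2(x_2)a_3(x_3)+(-1)^{x_1+x_2+x_3}z.$$

Put $a_i(1)=\frac12+\delta_i$ and $z=\frac18+\zeta$. To first order, the four odd cells equal $(\delta_1+\delta_2+\delta_3)/4-\zeta$ and the three permutations of $(\delta_1-\delta_2-\delta_3)/4-\zeta$. These forms are linearly independent, so the odd cells are local coordinates. A cell that stays empty for $N$ cases is located to within about $1/N$. The cost is thus $4\log N$, twice what the dimension suggests.

Departures from the dimension penalty are well known in other settings. Watanabe [17] relates the penalty to the volume of the parameters that fit nearly as well as the truth, and we use this idea. Rusakov and Geiger [14] computed such penalties for naive Bayes models. Letac and Massam [11] studied zeros in log-linear models as the prior sample size vanishes.

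The closest work on the boundary is that of Bochkina and Green [2], who obtain the rate $1/N$ when the parameter space is locally an orthant. PI models need not have that form. For the parity of ten bits, 512 constraints are active in 11 dimensions. Values of probability zero can also produce cusps, with rates $N^{-2},N^{-3},\ldots$.

## 4 Parameterization of Embedded PI Models

We first need coordinates on a PI network. They are the Möbius coordinates of [3, 6], taken clique by clique. For positive distributions, the count can also be obtained from marginal log-linear theory [1, 13]. The version below includes the boundary.

**Theorem 4 (Network parameters)** *The map $(a,\ell)\mapsto\pi(a)+\ell$, with $\ell\in W$, is a bijection onto $\mathcal M$ from a compact set $\Theta\subset\mathbb R^\omega$ with nonempty interior, where*

$$\omega=\sum_{i=1}^n(D_i-1)+\sum_{A\text{ complete},\,A\notin\Sigma}\ \prod_{i\in A}(D_i-1).$$

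Proof: Choose a reference value for each variable. Call $x_A$ *basic* if $A$ is complete and $x_A$ contains no reference value. For an array $y$, put $\mu(x_A)=y_A(x_A)$. The indicator of a reference value is one minus the sum of the other indicators. Expanding, we obtain for $e=(C,x_C)$

$$y_e=\sum\pm\,\mu(x'_A), \tag{3}$$

where $x'_A$ runs over the basic configurations within $C$ that extend the non-reference part of $x_C$. So the values of $\mu$ on basic configurations determine $y$.

These values can be prescribed freely. For complete $G$, this holds because an injective linear map between spaces of dimension $\prod_iD_i$ is onto. For general $G$, extend the prescribed values by zeros, take the resulting signed table over $V$, and marginalize it to the cliques.

The space $W$ is defined by $\mu(x_\sigma)=0$ for $\sigma\in\Sigma$. The other basic values of $\mu$ are therefore coordinates on $W$. Together with the non-reference entries of $a$, they make up $\omega$ coordinates. The array $\pi(a)+\ell$ has marginals $a$, so the map is injective with a continuous inverse. Its value lies in $\mathcal M$ exactly when it is nonnegative. This condition defines a compact set $\Theta$, which contains a neighborhood of the point with uniform $a$ and $\ell=0$. □

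We measure volume on $\mathcal M$ in these coordinates. Using the probabilities $p_A(x_A)$ in place of the coordinates of $\ell$ gives the same volume, since the change is a shear.

We can now justify leaving out collective dependence. Let $A\notin\Sigma$ be complete, and choose small nonzero functions $g_i$ with sum zero. The JPD proportional to $1+\prod_{i\in A}g_i(x_i)$ lies in $\mathcal M$ and makes $A$ collectively dependent. Each way for collective dependence to fail therefore imposes a nontrivial polynomial equation on $\Theta$, and occurs on a null set.

For a full PI model, Theorem 4 gives $\omega_f$. For a partial PI model with blocks $B_1,\ldots,B_k$, it gives

$$\sum_i(D_i-1)+\prod_iD_i-\prod_{j=1}^k\Big(1+\sum_{i\in B_j}(D_i-1)\Big),$$

which includes Theorem 11 of [18]. As an embedded example, take four ternary variables with full PI submodels on the cliques $\{X_1,X_2,X_3\}$ and $\{X_2,X_3,X_4\}$. Then $\omega=24$, against 44 for the same graph without PI constraints.

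One might try to account for zeros by counting the parameters that they leave free. The next theorem shows that no efficiently computable formula does this, unless P = NP. Encoding linear equations in the slices of a three-way table is an idea of De Loera and Onn [5]. Independence lets us encode products as well.

**Theorem 5 (Parameters with given zeros)** *Given the rational JPD table of a full PI model over three variables, it is NP-hard to compute the dimension of the set of full PI models with exactly the same zero cells.*

Proof: We reduce from positive one-in-three satisfiability, which is NP-complete [15]. An instance is a list of three-element clauses from $\{1,\ldots,k\}$. It asks for a set that meets every clause exactly once.

Let $X_1$ and $X_2$ share a space with two *large* values $g,h$ and *small* values $x_i,y_i,y_i',w_i$ for $0\le i\le k$. Consider the following equations for a distribution $a$ on this space:

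$$\begin{aligned}
a(x_i)&=a(y_i') &&(i\ge0),\\
a(y_i)+a(y_i')&=a(y_0)+a(y_0') &&(i\ge1),\\
a(y_i)+a(w_0)&=a(y_0)+a(w_i) &&(i\ge1),\\
a(y_i)+a(y_j)+a(y_l)&=a(y_0)+a(y_0')+a(x_0) &&(\{i,j,l\}\text{ a clause}).
\end{aligned} \tag{4}$$

Each has the form $a(I)=a(J)$ for sets $I,J$ of small values. Define a set $T(I,J)$ of pairs as follows. It contains $(g,g)$ and $(h,h)$. For each small $v$, it contains $(v,g)$ if $v\in I$ and $(v,h)$ otherwise. It also contains $(g,v)$ if $v\in J$ and $(h,v)$ otherwise. As a bipartite graph on rows and columns, $T(I,J)$ is a forest with two components.

Each value of $X_3$ indexes a slice of the table. We prescribe these supports:

- (A) One slice has the diagonal as its support.
- (B) For each equation in (4), one slice has support $T(I,J)$.
- (C) For each $i$, one slice has support $T(\{w_i\},\{y_i\})$, with $(x_i,h)$ replaced by the *reserved* pairs $(x_i,y_i)$ and $(x_i,y_i')$.
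- (D) One slice is supported on all pairs that are not reserved.

A pairwise independent JPD with this support is a full PI model. Indeed, a failure of collective dependence would make it a product, and a product of positive marginals has no zeros. Let $t$ be the number of slices of types (A) and (B). We show that these JPDs form a set of dimension $t+3$ if the instance is satisfiable, and $t+2$ otherwise.

Take such a JPD. By slice (A), $X_1$ and $X_2$ have the same marginal $a$. A slice of total mass $c$ then has row and column sums $ca$. Summing the component of $(g,g)$ by rows and by columns in the slices (B) gives (4).

A reserved pair occurs in only one slice, so its entry is the product of its marginals. In the $i$th slice (C), row $x_i$ thus gives $c=a(y_i)+a(y_i')$. Comparing row $g$ with column $g$ shows that the entry at $(g,y_i)$ is $ca(w_i)$. Column $y_i$ now gives

$$a(y_i)-a(w_i)=\frac{a(y_i)a(y_i')}{a(y_i)+a(y_i')}. \tag{5}$$

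Put $\alpha=a(y_0)$ and $\beta=a(y_0')$. By (4) and (5), the numbers $a(y_i),a(y_i')$ have sum $\alpha+\beta$ and product $\alpha\beta$. They are therefore $\alpha,\beta$ in some order. If $\alpha\ne\beta$, the clause equations say that $\{i\ge1:a(y_i)=\alpha\}$ solves the instance.

Up to finitely many choices, $a$ is a rational function of $\alpha,\beta,a(g)$. The slices (A)–(C) are supported on forests, so their row and column sums determine them linearly. Slice (D) is $a\otimes a$ minus the other slices. The only remaining freedom is in the $t$ masses of types (A) and (B). This proves the upper bounds on the dimension.

Conversely, let $\lambda>0$ be small. Choose $\alpha,\beta\in(\lambda,2\lambda)$, $a(g)\in(1/3,1/2)$, and the $t$ masses in $(\lambda^2,2\lambda^2)$. Use a solution of the instance to order the pairs, or take $\alpha=\beta$. Define $a$ by (4) and (5). Its small entries lie in $(\lambda/4,2\lambda)$.

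The equations just derived allow us to fill the slices (A)–(C) with the required sums. In type (C), the entries at $(g,y_i)$ and $(h,y_i')$ are $a(y_i)^2$ and $a(y_i)a(y_i')$. In a slice of mass $c$, every other nonreserved entry involving a small value $v$ equals $ca(v)$. The entries at $(g,g)$ and $(h,h)$ are at least $c(1/3-O(\lambda))$. All are positive.

These slices put total mass $O(\lambda)$, $O(\lambda^2)$ and $O(\lambda^3)$ on a nonreserved pair with zero, one and two small values, respectively. The entries of $a\otimes a$ there have orders $1$, $\lambda$ and $\lambda^2$. So slice (D) is positive on its prescribed support, and it has the required sums by subtraction. Distinct choices give distinct JPDs, which proves the lower bounds.

All implied constants are polynomial in the size of the instance. Taking $\alpha=\beta$ and an inverse polynomial $\lambda$ produces a rational input table in polynomial time. □

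## 5 Scoring of PI Networks

Consider $N\ge2$ cases with empirical JPD $f$. The likelihood and the marginal likelihood are

$$L(p)=\prod_xp(x)^{Nf(x)},\qquad Z=\int_\Theta L(p_\theta)\,\varphi(\theta)\,d\theta.$$

We assume throughout that the prior density $\varphi$ lies between two positive constants. The uniform prior is an example. Unless stated otherwise, $K$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the network and these two bounds. The value of $K$ may change from line to line.

Let $J(a)$ be the Jacobian of the parameterization. It has one row per cell and $\omega$ columns, and acts by

$$J(a)(\delta,\ell)=d\pi_a(\delta)+\ell,$$

where each $\delta_i$ has sum zero. The one-variable marginals of this array are $\delta$. Hence $J(a)$ is injective for every $a$.

The penalty combines two limits on how far a cell can move. Sampling locates a cell of probability $r_e$ to within about $\sqrt{r_e/N}+1/N$. Independence bounds the cell by products of marginals, which may be far smaller.

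**Definition 6 (Penalty)** *For any JPD $r$ and $0<\varepsilon\le1/2$, put $a_i=(1-\varepsilon)r_i+\varepsilon/D_i$. For each cell $e=(C,x_C)$, put*

$$u_e=\min_{\sigma\in\Sigma,\ \sigma\subseteq C}\ \prod_{i\in\sigma}a_i(x_i),\qquad b_e=\min\{u_e,\ \sqrt{\varepsilon r_e}+\varepsilon\}.$$

*The penalty is*

$$\Omega(r,\varepsilon)=\tfrac12\log\det\big(J(a)^{T}\,\mathrm{diag}(b_e^{-2})\,J(a)\big).$$

In the proofs we also use $t_e=\min\{u_e,\varepsilon\}\le b_e$ and the norms

$$\|\theta\|_r=\max_e\frac{|(J(a)\theta)_e|}{b_e},\qquad |\delta|_a=\max_{i,v}\frac{|\delta_i(v)|}{\sqrt{\varepsilon a_i(v)}}.$$

Comparing the maximum norm with the Euclidean norm gives

$$\mathrm{vol}\{\theta:\|\theta\|_r\le1\}\asymp\exp(-\Omega(r,\varepsilon)). \tag{6}$$

Since $\varepsilon\lesssim a_i(v)$, we have $|\delta_i(v)|\lesssim|\delta|_a\,a_i(v)$ and $|a^r-a|_a\lesssim1$. Also $r_e\le2a_i(x_i)$ for $i\in C$. Summing cells therefore shows, for an array $y$ with one-variable marginals $\delta$, that

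$$|y_e|\le\sqrt{\varepsilon r_e}+\varepsilon\ \text{ for all }e\quad\Longrightarrow\quad|\delta|_a\lesssim1. \tag{7}$$

The first lemma says that the nonlinearity of $\pi$ stays within the widths $b_e$.

**Lemma 7 (Curvature)** *For all $\delta,\delta'$ and every cell $e$,*

$$\begin{aligned}
|d\pi_{a+\delta'}(\delta)-d\pi_a(\delta)|_e&\lesssim(1+|\delta'|_a)^n\,|\delta'|_a\,|\delta|_a\,t_e,\\
|\pi(a+\delta)-\pi(a)-d\pi_a(\delta)|_e&\lesssim(1+|\delta|_a)^n\,|\delta|_a^2\,t_e.
\end{aligned}$$

Proof: Abbreviate $a_i(x_i)$ to $a_i$. On the segment from $a$ to $a+\delta'$, the $i$th factor of $\pi_e$ is $O((1+|\delta'|_a)a_i)$. The second derivative in the directions $\delta,\delta'$ is a sum over pairs $i\ne j$ in $C$. Up to a constant, each term is at most $(1+|\delta'|_a)^n|\delta'|_a|\delta|_a$ times

$$\varepsilon\sqrt{a_ia_j}\prod_{k\in C\setminus\{i,j\}}a_k.$$

This quantity is at most $\varepsilon$. It is also $\lesssim\pi(a)_e\le u_e$, because $\varepsilon\lesssim\sqrt{a_ia_j}$. Integration along the segment gives both bounds. □

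**Lemma 8 (Stability and upper volume)** *Let $R\ge1$.*

*(i) If $r,r'$ are JPDs with $H(r,r')\le R\sqrt\varepsilon$, then $|\Omega(r,\varepsilon)-\Omega(r',\varepsilon)|\lesssim\log(2R)$.*

*(ii) If $q\in\mathcal M$, then $\mathrm{vol}\{p\in\mathcal M:H(p,q)\le R\sqrt\varepsilon\}\lesssim R^K\exp(-\Omega(q,\varepsilon))$.*

Proof: (i) Use primes for the quantities attached to $r'$. The hypothesis gives

$$|r'_e-r_e|\le2R^2(\sqrt{\varepsilon r_e}+\varepsilon). \tag{8}$$

By (7), $|a'-a|_a\lesssim R^2$. Hence $a'\lesssim R^2a$ entrywise, and $b'_e\lesssim R^{2n}b_e$. By symmetry, $b_e\lesssim R^{2n}b'_e$.

Let $\theta=(\delta,\ell)$ satisfy $\|\theta\|_r\le1$. Then $|\delta|_a\lesssim1$ by (7), and Lemma 7 gives $|J(a')\theta-J(a)\theta|_e\lesssim R^Kb_e$. Thus $\|\theta\|_{r'}\lesssim R^K$. The same holds with $r$ and $r'$ exchanged, and (6) proves the claim.

(ii) Take $r=q$, and let $p$ belong to the set. By (7) and (8), $|a^p-a|_a\lesssim R^2$, so $a^p\lesssim R^2a$. For $\sigma\in\Sigma$ with $\sigma\subseteq C$, independence gives $p_e\le\prod_{i\in\sigma}a_i^p(x_i)$. Hence $p_e\lesssim R^{2n}u_e$, and likewise for $q_e$. Together with (8), this yields $|p_e-q_e|\lesssim R^{2n}b_e$.

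Apply the second bound of Lemma 7 to $a^p-a$ and to $a^q-a$. It shows that $p-q$ differs from $J(a)(\theta_p-\theta_q)$ by $O(R^Kt_e)$ in cell $e$, where $\theta_p,\theta_q$ are the parameters of $p,q$. So $\|\theta_p-\theta_q\|_q\lesssim R^K$, and (6) applies. □

For a matching lower bound, we must move away from the boundary without breaking any independence. We use Hoffman's bound [8]: if the polyhedron $\{y:Ay\le v\}$ is nonempty, the distance to it from a point $y^0$ is at most a constant times the largest violation of a constraint by $y^0$. The constant depends on the matrix $A$ but not on $v$.

**Lemma 9 (Filling the cells)** *For every $y^0\in F(a)$, there is $y\in F(a)$ with $|y_e-y^0_e|\lesssim\varepsilon$ and $y_e\gtrsim t_e$ for all cells $e$.*

Proof: Fix $e=(C,x_C)$. We first construct a member of $F(a)$ whose entry at $e$ is $\gtrsim u_e$.

Let $\nu$ be the law of a random set $U\subseteq C$ that includes each $i$ independently with probability $\beta_i=a_i(x_i)/2$. It gives mass at least $2^{-n}u_e$ to each member of $\Sigma_C=\{\sigma\in\Sigma:\sigma\subseteq C\}$. Let $\gamma$ be the signed measure on $\Sigma_C$ that solves the triangular system

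$$\sum_{\tau\in\Sigma_C,\ \tau\supseteq\sigma}\gamma(\tau)=1\qquad(\sigma\in\Sigma_C).$$

It does not depend on $a$. Let $\mathbf 1_C$ be the unit mass at the set $C$. For a small enough constant $c>0$,

$$\nu'=\nu+c\,u_e(\mathbf 1_C-\gamma)$$

is a probability measure. It agrees with $\nu$ on all events $U\supseteq\sigma$ with $\sigma\in\Sigma_C$. By inclusion–exclusion, the membership indicators within each such $\sigma$ keep their joint law. Moreover $\nu'(C)\gtrsim u_e$. For $C\notin\Sigma$ this comes from the added mass, and for $C\in\Sigma$ we have $\nu'=\nu$.

Draw $U$ from $\nu'$, and set $X_i=x_i$ for $i\in U$. Given $U$, draw the other variables independently. Use the law $(a_i-\beta_i\mathbf 1_{x_i})/(1-\beta_i)$ for $i\in C\setminus U$, and $a_i$ for $i\notin C$. The marginals are $a$, every $\sigma\in\Sigma$ is marginally independent, and cell $e$ has probability at least $\nu'(C)$. The clique marginals form the required member of $F(a)$.

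Thus $\{y\in F(a):y_e\ge c't_e\}$ is nonempty for a constant $c'>0$. Its coefficient matrix does not depend on $a$ or $\varepsilon$. The point $y^0$ violates at most one constraint, by at most $c'\varepsilon$. Hoffman's bound supplies a point of this polyhedron within $O(\varepsilon)$ of $y^0$. The average of these points over all $e$ is the desired $y$. □

**Lemma 10 (Lower volume)** *Let $q\in\mathcal M$ and $0<\varepsilon\le s\le1/2$. There is a set $B\subseteq\mathcal M$ of volume $\gtrsim s^{2\omega}\exp(-\Omega(q,\varepsilon))$ such that, for all $p\in B$ and all cells $e$,*

$$p_e>0,\qquad q_e\le\exp(Ks)\,p_e,\qquad(p_e-q_e)^2\lesssim\varepsilon p_e.$$

Proof: Take $r=q$. Draw a case from $q$ and replace each variable, independently with probability $\varepsilon$, by a uniform value. The clique marginals $y^0$ of the result lie in $F(a)$. They satisfy $y^0_e\ge(1-\varepsilon)^nq_e$ and $|y^0_e-q_e|\le n\varepsilon$. Take $y$ from Lemma 9 and put $\bar y=(1-s)y^0+sy\in F(a)$. Then

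$$|\bar y_e-q_e|\lesssim\varepsilon,\qquad\bar y_e\ge(1-s)^{n+1}q_e,\qquad\bar y_e\gtrsim st_e.$$

If $u_e\le\varepsilon$, then $b_e=t_e$. Otherwise $b_e\lesssim q_e+\varepsilon=q_e+t_e$. In both cases $\bar y_e\gtrsim sb_e$.

Let $\bar\theta$ be the parameter of $\bar y$. Its marginal part is $a$. Let $B$ consist of the arrays with parameter $\bar\theta+\theta$, where $\|\theta\|_q\le cs^2$ and $c$ is a small constant. By (7) and Lemma 7, such an array $p$ satisfies $|p_e-\bar y_e|\lesssim cs^2b_e$. For small $c$, this gives $p_e\ge(1-s)\bar y_e>0$. Hence $p\in\mathcal M$ and $p_e\ge(1-s)^{n+2}q_e$. The volume bound follows from (6).

Finally, $q_e\lesssim p_e$ and $|p_e-q_e|\lesssim\sqrt{\varepsilon q_e}+\varepsilon$. These give the last inequality when $p_e\ge\varepsilon$. When $p_e<\varepsilon$, we have $(p_e-q_e)^2\lesssim p_e^2\le\varepsilon p_e$. □

We now define the scoring metric. Let $\hat L$ be the maximum of $L$ on the compact set $\mathcal M$, and put

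$$\mathrm{Score}=\log\hat L-\Omega(f,1/N),\qquad\Delta=\log L(f)-\log\hat L.$$

The penalty is a single determinant computed from the counts. The number $\Delta$ is half the usual deviance.

**Theorem 11 (Uniform score)** *For every data set of size $N\ge2$,*

$$-K\log(2+\Delta)-(m-1)\Delta\ \le\ \log Z-\mathrm{Score}\ \le\ K\log(2+\Delta).$$

*If the cases are drawn independently from any $q\in\mathcal M$, then*

$$E\,|\log Z-\mathrm{Score}|\le K,\qquad E\,|\log Z-\log L(q)+\Omega(q,1/N)|\le K.$$

The constant depends on neither $q$ nor $N$. Probabilities may thus be zero, or may tend to zero with $N$ at unrelated rates. For full and partial PI models, $m=1$, and the error is $O(\log(2+\Delta))$ whatever the source of the data.

Proof: Let $\hat p$ maximize $L$, so that $\Delta=N\,KL(f\|\hat p)$. Write $\hat\Omega=\Omega(\hat p,1/N)$. By (2) and Lemma 8(i), $|\hat\Omega-\Omega(f,1/N)|\lesssim\log(2+\Delta)$. It therefore suffices to compare $\log Z$ with $\log\hat L-\hat\Omega$.

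For the upper bound, suppose that $L(p)\ge\exp(-\tau)\hat L$ with $\tau\ge0$. Then $N\,KL(f\|p)\le\Delta+\tau$. By (2) and the triangle inequality, $H(p,\hat p)\le2\sqrt{m(\Delta+\tau)/N}$. Lemma 8(ii) gives

$$Z\lesssim\hat L\int_0^\infty\exp(-\tau)\,\mathrm{vol}\{L\ge\exp(-\tau)\hat L\}\,d\tau\lesssim\hat L\,(2+\Delta)^K\exp(-\hat\Omega).$$

For the lower bound, put $s=1/(2+\Delta)$ and $\varepsilon=s/N$. Let $B$ be the set given by Lemma 10 at $\hat p$. We first bound its volume in terms of $\hat\Omega$.

Apply Lemma 10 again, with $(1/N,1/2)$ in place of $(\varepsilon,s)$. Since $H(p,\hat p)^2\le\sum_e(p_e-\hat p_e)^2/p_e$, an $H$-ball of radius $O(N^{-1/2})$ about $\hat p$ has volume $\gtrsim\exp(-\hat\Omega)$. By Lemma 8(ii), this ball has volume $\lesssim s^{-K}\exp(-\Omega(\hat p,\varepsilon))$. Consequently,

$$\mathrm{vol}\,B\gtrsim s^K\exp(-\hat\Omega). \tag{9}$$

Next we bound the likelihood on $B$. Fix $p\in B$ and a clique $C$, and put $\xi=\hat p_C/p_C\le\exp(Ks)$. Jensen's inequality gives

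$$\frac1s\sum_{x_C}f_C\log\xi-KL(f_C\|\hat p_C)=\sum_{f_C>0}f_C\log\frac{\hat p_C\,\xi^{1/s}}{f_C}\le\log\sum_{x_C}p_C\,\xi^{1+1/s}.$$

On $[0,\exp(Ks)]$, the second derivative of $\xi^{1+1/s}$ is $O(s^{-2})$. Also $\sum p_C(\xi-1)=0$ and $\sum p_C(\xi-1)^2\lesssim\varepsilon$. By Taylor's formula at $\xi=1$, the right-hand side is at most $O(\varepsilon/s^2)$. Hence

$$N\sum_{x_C}f_C\log(\hat p_C/p_C)\le s\Delta+O(N\varepsilon/s)\le K.$$

For a separator $Q$, we have

$$N\sum_{x_Q}f_Q\log(p_Q/\hat p_Q)\le N\,KL(f_Q\|\hat p_Q)\le\Delta.$$

By (1), $\log L(p)\ge\log\hat L-K-(m-1)\Delta$ on $B$. Integrating over $B$ and using (9) proves the lower bound.

Finally, let the cases come from $q\in\mathcal M$, and put $\Delta_q=N\,KL(f\|q)$. The divergence is at most the chi-square distance, so $E\Delta_q\le\prod_iD_i-1$. Both $\Delta$ and $\log\hat L-\log L(q)$ lie in $[0,\Delta_q]$. By (2) and Lemma 8(i), $|\Omega(f,1/N)-\Omega(q,1/N)|\lesssim\log(2+\Delta_q)$. Taking expectations proves the last two claims. □

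## 6 Effective Parameterization of PI Networks

We now fix $q\in\mathcal M$ and evaluate the penalty. Call a value $v$ of $X_i$ *unused* if $q_i(v)=0$, and let $j_i$ be the number of unused values of $X_i$. For $U\subseteq V$, let $\rho(U)$ be the largest size of a member of $\Sigma$ contained in $U$.

Let $\kappa(q)$ be the rank of the rows of $J(a^q)$ at the cells with $q_e=0$, and put

$$\eta(q)=\sum_{A\text{ complete},\,A\notin\Sigma}\ \ \sum_{\emptyset\ne U\subseteq A}(\rho(U)-1)\prod_{i\in U}j_i\prod_{i\in A\setminus U}(D_i-1-j_i).$$

**Theorem 12 (Effective parameters)** *Let the cases be drawn independently from any JPD $q$ of a PI network, and let*

$$\omega^*(q)=\omega+\kappa(q)+2\eta(q).$$

*Then*

$$\sup_{N\ge2}\ E\,\Big|\log Z-\log L(q)+\frac{\omega^*(q)}2\log N\Big|<\infty.$$

Each of the three terms has a direct meaning. Every parameter is charged once. Every independent direction that moves a zero cell is charged once more. Further charges arise when several independent variables take unused values together, since the probability of that event is a product of small numbers.

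In the terminology of [17], the learning coefficient is $\omega^*(q)/2$, and there is no $\log\log N$ term. For rational $q$, the number $\omega^*(q)$ can be computed in time polynomial in the size of the clique tables.

Proof: In this proof, constants may depend on $q$. By Theorem 11, we need to show that $\Omega(q,\varepsilon)=\frac12\omega^*(q)\log(1/\varepsilon)+O(1)$.

Take $r=q$ in Definition 6. For a cell or a configuration, let $U(\cdot)$ be the set of variables to which it assigns unused values. Then $u_e\asymp\varepsilon^{\rho(U(e))}$. Hence $b_e\asymp\varepsilon^{w_e}$, where

$$w_e=\begin{cases}1/2,&q_e>0,\\ \max\{1,\rho(U(e))\},&q_e=0.\end{cases}$$

We may replace $J(a)$ by $J=J(a^q)$. Indeed, if either matrix maps $(\delta,\ell)$ to an array bounded by $(b_e)$, then $|\delta|_a\lesssim1$ by (7). By Lemma 7, the two images differ by $O(b_e)$ in cell $e$. The corresponding norms are thus equivalent, and $\Omega$ changes by $O(1)$.

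The Cauchy–Binet formula now gives

$$\exp(2\Omega(q,\varepsilon))\asymp\sum_{|I|=\omega}\det(J_I)^2\prod_{e\in I}\varepsilon^{-2w_e},$$

where $J_I$ consists of the rows indexed by $I$. It remains to maximize $\sum_{e\in I}2w_e$ over row bases $I$.

For $k\ge1$, let $\kappa_k$ be the rank of the rows with $w_e\ge k$. A basis contains at most $\kappa_k$ of these rows. The sets of rows are nested, so successive extension produces one basis that attains all these bounds. The maximum is therefore

$$\omega+\kappa_1+2\sum_{k\ge2}\kappa_k,$$

and $\kappa_1=\kappa(q)$.

Let $k\ge2$. If $w_e\ge k$, at least two factors of $\pi(a^q)_e$ vanish, and so does its derivative. Thus $\kappa_k$ is the rank on $W$ of the functionals $\ell\mapsto\ell_e$ with $\rho(U(e))\ge k$. This rank does not depend on coordinates, so we may choose all reference values to be used values.

By (3), each of these functionals is a combination of basic coordinates $\mu(x_A)$ with $\rho(U(x_A))\ge k$. Conversely, each such coordinate is a sum of cells extending $x_A$, all of which have $w_e\ge k$. The two families therefore have the same span.

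On $W$, the coordinates with $A\in\Sigma$ vanish and the others are independent. So $\kappa_k$ is the number of basic $x_A$ with $A\notin\Sigma$ and $\rho(U(x_A))\ge k$. Summing over $k\ge2$ and grouping the configurations by $U(x_A)$ gives $\sum_{k\ge2}\kappa_k=\eta(q)$. □

**Corollary 13 (Range of the penalty)** *Let $q\in\mathcal M(G,\Sigma)$.*

*(i) $\omega^*(q)=\omega$ if and only if $q$ is strictly positive.*

*(ii) If no value is unused, then $\omega\le\omega^*(q)\le2\omega$. In this case, enlarging $\Sigma$ by further complete sets that are marginally independent under $q$ strictly decreases $\omega^*(q)$.*

*(iii) Let $q$ be uniform on the solutions of $x_1+\cdots+x_n\equiv0\pmod D$, with $n\ge3$ and all $D_i=D$. In the full PI model, $\omega^*(q)=2\omega_f$.*

Proof: (i) By (1), $q$ is positive exactly when it has no zero cell, and then $\kappa=\eta=0$. Suppose that $q_e=0$. If some value $v$ of some $X_i$ is unused, the nonzero functional $\delta_i(v)$ is a sum of rows at zero cells. If no value is unused, $\pi(a^q)-q\in W$ is nonzero at $e$. In both cases $\kappa\ge1$.

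(ii) Here $\eta=0$ and $0\le\kappa\le\omega$. Enlarging $\Sigma$ lowers $\omega$ and restricts $J$ to a subspace, which cannot raise $\kappa$.

(iii) Suppose that $y=J(\delta,\ell)$ vanishes off the support of $q$. Summing out $X_i$ leaves a single term. So, for every $i$ and every $x$ in the support,

$$y(x)=D^{2-n}\sum_{j\ne i}\delta_j(x_j).$$

Hence $\delta_i(x_i)=\delta_j(x_j)$ on the support. Every pair $(x_i,x_j)$ with $i\ne j$ occurs there, since $n\ge3$. Each $\delta_i$ is thus constant, and therefore zero. It follows that $y=0$ and $\ell=0$. So $\kappa=\omega_f$. □

As a first example, the parity of ten bits has 11 parameters by [18], while its effective number is 22. The partial PI model in Table 2 of [18] has one zero cell and no unused value. It has $\omega=11$ and $\omega^*=12$.

Theorem 11 also describes the passage from $2\omega_f$ to $\omega_f$. Mix the JPD of Corollary 13(iii) with the uniform JPD, giving the latter weight $\gamma$, and call the result $q^\gamma$. The cells that violate the congruence have $b_e\asymp\sqrt{1+N\gamma}/N$. Their rows have full rank, and the other widths are no smaller. Hence, uniformly in $0\le\gamma\le1$,

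$$\Omega(q^\gamma,1/N)=\omega_f\log\frac N{\sqrt{1+N\gamma}}+O(1).$$

Finally, let three variables have five values each, and let $q$ be three-bit parity on two of the values. The full PI model has $\omega=76$ and $\eta=54$. If $J(\delta,\ell)$ vanishes off the support, then $\delta$ vanishes at the unused values, and the proof of (iii) gives $\kappa=76$. Thus $\omega^*=260$. The unconstrained model has $\omega=124$, $\kappa=121$ and $\eta=0$, so $\omega^*=245$.

With uniform priors, the Bayesian metric therefore prefers the larger model by a factor of order $N^{15/2}$, although the PI model is true. By Corollary 13(ii), this reversal cannot occur once unused values are deleted from the spaces.

## 6 Conclusion

In this work, we extend the parameter count of PI models to an effective count that is valid at every distribution. It covers full, partial and embedded models with one formula, and agrees with the ordinary count exactly at positive distributions. The underlying scoring metric has bounded expected error uniformly over the model. Both penalties are computed by linear algebra, although counting the parameters left free by zeros is NP-hard.

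Our results assume that each marginally independent set lies in a clique, and that the prior density is bounded above and below. The error constants depend on the network, and we have not estimated them. Independence between internally dependent groups of variables, embedding in general directed networks, and priors with unbounded density remain to be treated.
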